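# ON THE RADIUS OF CONVERGENCE OF BROYDEN-GAY-SCHNABEL'S METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract:** The radius of local convergence of Broyden's method does not depend on the dimension $n$. We show that the projected updates of Gay and Schnabel destroy this property, and we determine by how much. Fix any restart tolerance $\sigma\in(0,1)$. Over normalized systems with Lipschitz Jacobian, the worst-case radius has exact order $n^{-1/2}$ if the error of the initial matrix is measured in the 2-norm. It is $\exp(-\Theta(\ln n/\ln\ln n))$ if that error is measured in the Frobenius norm. The usual estimates guarantee only an exponentially small radius. In Hilbert space the method is not locally convergent.

**Key words:** Nonlinear systems, Broyden's method, projected updates, radius of convergence, mesh independence.

**AMS:** 65H10, 65J15

---

## 1. Introduction

Broyden's method ([1]) converges as soon as the initial point and the initial matrix are close enough to the solution and to the Jacobian there ([2]). The required closeness does not involve the number $n$ of unknowns, and the theory extends to Hilbert space ([9]).

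Gay and Schnabel ([4]) modified the update so that it preserves the earlier secant equations of the current cycle of steps. A new cycle begins when the sine of the angle between the new step and the span of the earlier ones falls below a tolerance $\sigma$. They proved local Q-superlinear convergence for each fixed $n$. Martínez ([7]) bounded the R-order from below, assuming convergence and cycles of full length. Tests of the same kind are now used for DIIS and Anderson acceleration ([3], [8], [11]).

The test allows the normalized steps of a cycle to form an exponentially ill-conditioned matrix, as in Kahan's example ([5]). Accordingly, the determinant bound in Lemma 2.4 of [7] is $\sigma^{n-1}$, and the matrix bound in Lemma 3 of [11] is exponential in the length of the cycle. Estimates of this type guarantee a radius of order $\sigma^n$. We ask what the radius really is. We have found neither a better lower bound nor any upper bound tending to zero in the literature.

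Normalize the problem so that $x^*=0$, $J(x^*)=I$, and the Jacobian $J$ has Lipschitz constant at most 1. Let $r_n$ be the supremum of the $r$ for which $\|x^0\|\le r$ and $\|B_0-I\|\le r$ guarantee convergence for every such system. Define $r_n^F$ in the same way with the Frobenius norm of $B_0-I$. For each fixed $\sigma\in(0,1)$ we prove that

$$\frac{c(\sigma)}{\sqrt n}\le r_n\le\frac{C(\sigma)}{\sqrt n},\qquad 
\ln\frac1\sigma-o(1)\le\frac{\ln\ln n}{\ln n}\,\ln\frac1{r_n^F}\le\ln\frac4{\sigma^3}+o(1).$$

The order $n^{-1/2}$ is unchanged if $B_0$ is the exact Jacobian at $x^0$. We also determine, up to constants, how much is gained when $x^0$ is more accurate than $B_0$, and we show that local convergence fails in $\ell^2$.

The lower bounds rest on the fact that the test limits the growth of the matrix error, although it does not limit the conditioning of the steps. The orthogonality behind this is the one that links multisecant methods to Arnoldi's process on linear systems ([10]). For the upper bounds we prescribe the iterates and then fit the problem to them, a familiar device in quasi-Newton counterexamples (see, for instance, [6]).

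## 2. Preliminary results

We write $\|\cdot\|$ for the 2-norm, $\|\cdot\|_F$ for the Frobenius norm and $[\,\cdots]$ for linear span. The tolerance $\sigma\in(0,1)$ is fixed, and $\tau=\sqrt{1-\sigma^2}$.

Let $\mathcal F_n$ be the class of $C^1$ maps $F$ from the open unit ball of $R^n$ to $R^n$ whose Jacobian satisfies

$$F(0)=0,\qquad J(0)=I,\qquad \|J(x)-J(y)\|\le\|x-y\|. \tag{2.1}$$

Any system with a regular zero $x^*$ and a locally Lipschitz Jacobian is brought to this form by a translation, a dilation and left multiplication by $J(x^*)^{-1}$. The method is invariant under these operations. With $g(x)=F(x)-x$ we have

$$\|g(x)\|\le\|x\|^2/2,\qquad \|g(y)-g(x)\|\le\max\{\|x\|,\|y\|\}\,\|y-x\|. \tag{2.2}$$

Put $s_k=x^{k+1}-x^k$ and $\Delta F_k=F(x^{k+1})-F(x^k)$, and define $\Delta g_k$ similarly. The method is

$$B_ks_k=-F(x^k), \tag{2.3.a}$$

$$B_{k+1}=B_k+(\Delta F_k-B_ks_k)z_k^T/(z_k^Ts_k). \tag{2.3.b}$$

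The indices are grouped in *cycles*. The first cycle begins at 0, with $z_0=s_0$. If the current cycle began at $p<k$, let $\hat z_k$ be the projection of $s_k$ on $[s_p,\dots,s_{k-1}]^\perp$. If $\|\hat z_k\|\ge\sigma\|s_k\|$, the cycle continues and $z_k=\hat z_k$. Otherwise a new cycle begins at $k$ and $z_k=s_k$. Thus a cycle has at most $n$ steps, and

$$\|z_k\|\ge\sigma\|s_k\|,\qquad z_k^Ts_k=\|z_k\|^2. \tag{2.4}$$

The method stops if $x^k=0$. It *breaks down* if $x^k\neq0$ and $B_k$ is singular.

A pair $(\varepsilon,\delta)\in(0,1)^2$ is *admissible* if the following holds for every $F\in\mathcal F_n$: whenever $\|x^0\|\le\varepsilon$ and $\|B_0-I\|\le\delta$, the method does not break down, and its iterates stay in the unit ball and reach or converge to 0. The radius $r_n$ is the supremum of the $r$ for which $(r,r)$ is admissible. The radius $r_n^F$ is obtained by using $\|B_0-I\|_F$ instead. For $\varepsilon\le\delta$ we put

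$$l_0=\Big\lfloor\frac{\ln(\delta/\varepsilon)}{\ln(1/\sigma)}\Big\rfloor,\qquad \nu=\max\{1,\,n-l_0\}. \tag{2.5}$$

We use the notation

$$E_k=B_k-I,\qquad t_k=\|x^k\|,\qquad v_k=z_k/\|z_k\|.$$

Within a cycle the $v_k$ are orthonormal. If $k$ belongs to the cycle beginning at $p$, let $P_k$ be the orthogonal projector on $[s_p,\dots,s_k]$. Let $N_k$ be the matrix defined by

$$N_ks_j=\Delta g_j\quad(p\le j\le k),\qquad N_k(I-P_k)=0 .$$

Then $N_kv_j=N_jv_j$ for $p\le j\le k$.

Finally, let $|E|_d$ be the Euclidean norm of the vector of the $d$ largest singular values of $E$, with $|E|_0=0$. Equivalently, it is the maximum of $(\sum\|Ee_i\|^2)^{1/2}$ over orthonormal systems of at most $d$ vectors. It satisfies the triangle inequality, and

$$|E^T|_d=|E|_d\le\min\{\sqrt d\,\|E\|,\|E\|_F\},\qquad |EQ|_d\le|E|_d\,\|Q\|.$$

The cycles and the matrices (2.3.b) are defined for any prescribed points with nonzero steps, whether or not (2.3.a) holds. The first lemma applies in this generality.

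**Lemma 2.1.** *Let $k$ belong to the cycle beginning at $p$. Then:*

*a) $E_{k+1}=E_p(I-P_k)+N_k$.*

*b) Equation (2.3.a) holds if and only if $(N_k-E_p)z_k=F(x^{k+1})$.*

*c) $\|N_k\|_F\le\sigma^{-1}\big(\|N_{k-1}\|_F+\max\{t_k,t_{k+1}\}\big)$, where $N_{k-1}$ is read as 0 if $k=p$.*

*Proof.* The update with index $j$ gives $E_{j+1}s_j=\Delta g_j$ and changes nothing on $z_j^\perp$. This subspace contains the earlier steps of the cycle and $[s_p,\dots,s_j]^\perp$, so a) follows by induction. Hence

$$(N_k-E_p)z_k=(B_{k+1}-B_k)z_k=\Delta F_k-B_ks_k,$$

which gives b). For c), write

$$N_k=\Big(N_{k-1}-\frac{N_{k-1}s_kv_k^T}{\|z_k\|}\Big)+\frac{\Delta g_kv_k^T}{\|z_k\|}.$$

We have $N_{k-1}z_k=0$ and $\|s_k-z_k\|^2=\|s_k\|^2-\|z_k\|^2$. So the matrix in parentheses has Frobenius norm at most $\|N_{k-1}\|_F\|s_k\|/\|z_k\|$. Now apply (2.2) and (2.4). ∎

**Lemma 2.2.** *Let $0<\rho\le1/2$. If $\|E_k\|\le\rho/2$ and $t_k\le\rho/2$, then $B_k$ is nonsingular and $t_{k+1}\le\rho t_k$.*

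*Proof.* Nonsingularity is clear. Equation (2.3.a) reads

$$x^{k+1}=-g(x^k)-E_ks_k. \tag{2.6}$$

Therefore $t_{k+1}\le\rho t_k/4+\rho(t_k+t_{k+1})/2$, and the claim follows. ∎

For Broyden's method ($z_k=s_k$) one has $\|E_{k+1}\|\le\|E_k\|+\max\{t_k,t_{k+1}\}$. Lemma 2.2 with $\rho=1/2$ then gives a radius of at least $1/12$ in every dimension.

The next two lemmas serve to construct examples. Fix a $C^\infty$ function $\psi$ equal to 1 near 0 and to 0 on $[1/16,\infty)$. The *bump* with centre $y\ne0$, value $G$ and derivative $A$ is

$$\varphi(x)=\psi\big(\|x-y\|^2/\|y\|^2\big)\,\big(G+A(x-y)\big).$$

It is supported in the ball $\|x-y\|\le\|y\|/4$, and $\varphi(y)=G$, $\varphi'(y)=A$.

**Lemma 2.3.** *There is an absolute constant $C_0\ge1$ such that*

$$\frac{\|G\|}{\|y\|^2}+\frac{\|A\|}{\|y\|}\le\frac1{C_0} \tag{2.7}$$

*implies $\|\varphi''(x)\|\le1$ for all $x$. The identity plus finitely many such bumps with disjoint supports belongs to $\mathcal F_n$.*

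*Proof.* The first two derivatives of $x\mapsto\psi(\|x\|^2)$ are bounded in operator norm, independently of $n$. The claim follows from the product rule and scaling. ∎

**Lemma 2.4.** *Let the prescribed points $x^0,\dots,x^M$ be nonzero and satisfy (2.3.a) for $k<M$. Let $V$ be the span of the steps of their last cycle. Suppose that $N_{M-1}=qw^T$, where*

$$q,w\in V,\qquad \|q\|=1,\qquad \|w\|\ge3,\qquad |w^Tq|<1 .$$

*Then there is a unit vector $u\in V$, depending only on $q$ and $w$, with the following property. If $x^M=-\mu(u+qw^Tu)$ with $\mu>0$, and $g(x)=0$ for $\|x\|\le\mu(1+\|w\|)<1$, then the method started from $x^0,B_0$ breaks down.*

*Proof.* On the unit sphere of $[q,w]$, the form $(w^Tu)(u^Tq)$ takes all values between $(w^Tq-\|w\|)/2$ and $(w^Tq+\|w\|)/2$. Choose $u$ so that it equals $1+w^Tq$.

Suppose that $B_0,\dots,B_M$ are nonsingular, since otherwise we are done. Then the method generates the prescribed points. By Lemma 2.1 a), $E_M=qw^T$ on $V$. Hence $s_M=\mu u$ and $x^{M+1}=-\mu(w^Tu)q\ne0$.

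Since $s_M\in V$, a new cycle begins at $M$. As $\Delta g_M=0$, we get $E_{M+1}=E_M(I-uu^T)$. Therefore

$$B_{M+1}q=\big(1+w^Tq-(w^Tu)(u^Tq)\big)q=0. \qquad ∎$$

## 3. Lower bounds for the radius

In this section the points are generated by the method. Lemma 2.1 c) allows $N_k$ to grow by a factor $1/\sigma$ at each step. The first proposition shows that, apart from the last step of a cycle, the new columns $N_jv_j$ are controlled by $E_p$ and $t_p$.

**Proposition 3.1.** *Let $k$ belong to the cycle beginning at $p$. Suppose that $t_{j+1}\le\rho t_j$ for $p\le j\le k$, where $\rho\le\sigma/16$. If $\Lambda\subset\{p,\dots,k-1\}$ has at most $d$ elements, then*

$$\Big(\sum_{j\in\Lambda}\|N_jv_j\|^2\Big)^{1/2}\le3\sigma^{-2}\big(|E_p|_d+t_p\big).$$

*Proof.* Note that $(1-\rho)t_j\le\|s_j\|\le(1+\rho)t_j$. Fix $j\in\Lambda$ and put $\alpha_j=v_{j+1}^Tx^{j+1}$. Since $x^{j+1}=x^{j+2}-s_{j+1}$, (2.4) gives

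$$|\alpha_j|\ge\|z_{j+1}\|-t_{j+2}\ge\big(\sigma(1-\rho)-\rho\big)t_{j+1}\ge\tfrac78\sigma t_{j+1}. \tag{3.1}$$

By (2.3),

$$E_j=E_p+\sum_{i=p}^{j-1}F(x^{i+1})v_i^T/\|z_i\| .$$

The vector $v_{j+1}$ is orthogonal to $s_p,\dots,s_j$. So for $p\le i<j$ we have $v_{j+1}^TF(x^{i+1})=\alpha_j+v_{j+1}^Tg(x^{i+1})$. Multiplying (2.6), with index $j$, by $v_{j+1}^T$, we obtain

$$\alpha_j=-v_{j+1}^Tg(x^j)-v_{j+1}^TE_ps_j-\sum_{i=p}^{j-1}\big(\alpha_j+v_{j+1}^Tg(x^{i+1})\big)\frac{v_i^Ts_j}{\|z_i\|}.$$

Moreover,

$$\sum_{i=p}^{j-1}\frac{\|s_j\|}{\|z_i\|}\le\frac{(1+\rho)\rho}{\sigma(1-\rho)^2}<\frac1{13}.$$

Therefore

$$\frac{12}{13}\,\frac{|\alpha_j|}{\|s_j\|}\le\|E_p^Tv_{j+1}\|+\frac{\|g(x^j)\|}{\|s_j\|}+\sum_{i=p}^{k-1}\frac{|v_{j+1}^Tg(x^{i+1})|}{\|z_i\|}. \tag{3.2}$$

Take the Euclidean norm over $j\in\Lambda$. The first term on the right contributes at most $|E_p|_d$. By (2.2), the second contributes at most $t_p/(2(1-\rho)^2)\le0.6\,t_p$. By the inequalities of Minkowski and Bessel, the third contributes at most

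$$\sum_{i=p}^{k-1}\frac{\|g(x^{i+1})\|}{\|z_i\|}\le\frac{\rho^2t_p}{2\sigma(1-\rho)^2}\le0.1\,t_p .$$

Since $\|F(x^{j+1})\|\le\frac{33}{32}t_{j+1}$, it follows from (2.4), (3.1) and (3.2) that

$$\Big(\sum_{j\in\Lambda}\frac{\|F(x^{j+1})\|^2}{\|z_j\|^2}\Big)^{1/2}\le\frac{33}{32}\cdot\frac87\cdot\frac{13}{12}\,\sigma^{-2}\big(|E_p|_d+t_p\big)\le2\sigma^{-2}\big(|E_p|_d+t_p\big).$$

Finally, $N_jv_j=E_pv_j+F(x^{j+1})/\|z_j\|$ by Lemma 2.1 b). ∎

**Proposition 3.2.** *Assume the hypotheses of Proposition 3.1 and put $m=k-p+1$. For every integer $l\ge0$,*

$$\|N_k\|_F\le3\sigma^{-3}|E_p|_d+6\sigma^{-3-l}t_p,\qquad d=\max\{m-l,0\}.$$

*Proof.* Repeated use of Lemma 2.1 c) gives

$$\|N_{p+i-1}\|_F\le2\sigma^{-i}t_p\qquad(1\le i\le m). \tag{3.3}$$

This settles the case $m\le l$. If $m>l$, use (3.3) for the first $l$ columns $N_jv_j$, and Proposition 3.1 for those with $p+l\le j<k$. This gives

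$$\|N_{k-1}\|_F\le2\sigma^{-l}t_p+3\sigma^{-2}\big(|E_p|_d+t_p\big).$$

One more use of Lemma 2.1 c) completes the proof. ∎

A cycle can thus multiply the error of the matrix by a constant. To do so it must be much longer than all earlier cycles together, because $t_p$ has become small in the meantime. This limits the number of harmful cycles.

**Proposition 3.3.** *Let $K\ge2$ be an integer, and let $t_0\le\varepsilon\le\delta$. With $\nu$ as in (2.5), put*

$$\rho=\sigma^K/16,\qquad \Gamma=4\sigma^{-3},\qquad H=\lfloor\ln\nu/\ln K\rfloor .$$

*If $t_{j+1}\le\rho t_j$ for $0\le j\le k$, then*

$$\|E_{k+1}\|\le\|E_0\|+\sum_{i=0}^H\Gamma^{i+1}|E_0|_{\lfloor\nu K^{-i}\rfloor}+2\Gamma^{H+2}\delta. \tag{3.4}$$

*Proof.* Cut the last cycle off at $k$. For a cycle with first index $p$ and length $m$, apply Proposition 3.2 with $l=l_0+Kp$. Then $\sigma^{-l}t_p\le16^{-p}\delta$. Call the cycle *long* if $m>l$, and in that case call $d=m-l$ its *excess*.

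By Lemma 2.1 a), at the beginning of each cycle we can write $E_p=E_0Q+R$, where $Q$ is a product of orthogonal projectors and initially $R=0$. The cycle replaces $R$ by $R'=R(I-P)+N$, where $P$ and $N$ are its last matrices $P_j$ and $N_j$. Since $|E_p|_d\le|E_0|_d+\|R\|_F$, we get

$$\|R'\|_F\le
\begin{cases}
\|R\|_F+6\sigma^{-3}16^{-p}\delta&\text{if the cycle is not long,}\\[2pt]
\Gamma\|R\|_F+\Gamma|E_0|_d+6\sigma^{-3}16^{-p}\delta&\text{if it is long.}
\end{cases} \tag{3.5}$$

Number the long cycles backwards, giving the last one the number 0. Let $p_i,m_i,d_i$ be the first index, length and excess of number $i$. We claim that $m_i-l_0\le\nu K^{-i}$. For $i=0$ this follows from $m_0\le n$. If it holds for $i$, then

$$m_{i+1}\le p_i<(m_i-l_0)/K\le\nu K^{-i-1}.$$

Thus $1\le d_i\le\nu K^{-i}$, and only the numbers $i\le H$ occur.

Now iterate (3.5). The term $\Gamma|E_0|_{d_i}$ is multiplied by $\Gamma^i$. The terms $6\sigma^{-3}16^{-p}\delta$ have sum at most $2\Gamma\delta$, and each is multiplied by at most $\Gamma^{H+1}$. ∎

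**Theorem 3.1.** *a) There is $c=c(\sigma)>0$ such that $(\varepsilon,\delta)$ is admissible whenever $0<\varepsilon\le\delta$ and $\delta\sqrt\nu\le c$.*

*b) For every integer $K\ge2$,*

$$r_n^F\ge\frac{\sigma^K}{96}\,(4\sigma^{-3})^{-2-\ln n/\ln K}.$$

*Proof.* Suppose that $\delta\le\rho/2$ and that the right side of (3.4) is at most $\rho/2$. Then Lemma 2.2 and Proposition 3.3 give, by induction on $k$, that $\|E_k\|\le\rho/2$ and $t_{k+1}\le\rho t_k$ as long as the method has not stopped. So it is enough to bound the right side of (3.4).

a) Take $K=\lceil4\Gamma^2\rceil$. Then

$$\Gamma^i|E_0|_{\lfloor\nu K^{-i}\rfloor}\le2^{-i}\delta\sqrt\nu,\qquad \Gamma^H\le\sqrt\nu .$$

The right side of (3.4) is at most $(1+2\Gamma+2\Gamma^2)\delta\sqrt\nu\le3\Gamma^2\delta\sqrt\nu$. We may take $c=\rho/(6\Gamma^2)$.

b) Take $\varepsilon=\delta$, so that $\nu=n$. If $\|E_0\|_F\le\delta$, the right side of (3.4) is at most $3\Gamma^{H+2}\delta$. This is at most $\rho/2$ when $\delta$ equals the stated bound. ∎

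## 4. Upper bounds for the radius

Both examples use *chains*. Given orthonormal vectors $e_i$, start with $a_{i_0}=e_{i_0-1}$ and put $a_{i+1}=\sigma a_i+\tau e_i$. Then $a_i$ is a unit vector in $[e_{i_0-1},\dots,e_{i-1}]$, and

$$a_i^Ta_j=\sigma^{|i-j|},\qquad a_j^T(\sigma e_i-\tau a_i)=0\quad(j>i). \tag{4.1}$$

In both examples we prescribe the steps $s_0,\dots,s_{M-1}$ and the values of $g$ at the points

$$x^k=\xi-\sum_{i=k}^{M-1}s_i .$$

These data determine $q$ and $w$, independently of $\xi$. We take for $\xi$ the point $x^M$ of Lemma 2.4, and choose $E_0$ to satisfy Lemma 2.1 b). The matrix $E_0$ and the centres of the bumps depend continuously on $\xi$, and $\mu$ may be arbitrarily small. It is therefore enough to prove the required estimates, with strict inequality, for $\xi=0$.

The first example has a single cycle of $n$ steps. Its first $l$ steps amplify a small nonlinearity. Each later step adds a column of fixed size to the error of the matrix.

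**Proposition 4.1.** *Let $0<\varepsilon<1$, $0<\eta\le1/6$ and $1\le l<n$ satisfy*

$$\eta\sigma^{l-1}\le\varepsilon/(9C_0),\qquad \tau\eta\sqrt{n-l}\ge3\sigma .$$

*Then the method breaks down for some $C^\infty$ map $F\in\mathcal F_n$ and some data with $\|x^0\|\le\varepsilon$ and $\|B_0-I\|\le6\eta/\sigma$. If also $6\eta/\sigma\le\varepsilon/(6C_0)$, we can arrange that $B_0=J(x^0)$.*

*Proof.* Let $e_0,\dots,e_{n-1}$ be an orthonormal basis, and form the chain starting with $a_1=e_0$. Put

$$q=a_l,\qquad f=e_l+\dots+e_{n-1},\qquad w=\eta q+(\tau\eta/\sigma)f,$$

$$u_0=e_0,\qquad u_k=\sigma e_k-\tau a_{\min\{k,l\}}\quad(1\le k<n).$$

Then $\|w\|\ge3$ and $w^Tq=\eta$. By (4.1), $w^Tu_0=\omega:=\eta\sigma^{l-1}$ and $w^Tu_k=0$ for $k\ge1$.

Let $\rho=\eta/(1+\eta)$, so that $\sum_{i\ge1}\rho^i=\eta$. Put $\lambda=\varepsilon/2$ and $s_k=\lambda\rho^ku_k$. These steps form one cycle, with $z_0=\lambda e_0$ and $z_k=\sigma\lambda\rho^ke_k$ for $k\ge1$. We have $\varepsilon/3<t_0<\varepsilon$, and $t_k\le\varepsilon/12$ for $k\ge1$.

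Let $g$ be the bump with centre $x^0$, value $-\omega\lambda q$ and derivative $A$. It vanishes at the other points. It satisfies (2.7) provided that $\|A\|\le\varepsilon/(6C_0)$. For every such $A$ we have $N_{n-1}=qw^T$.

Define $E_0$ by $E_0z_k=qw^Tz_k-x^{k+1}$ for $0\le k<n$. By Lemma 2.1 b), (2.3.a) holds for $k<n$, so Lemma 2.4 gives a breakdown. We take $A=0$ for the first assertion and $A=E_0$ for the second. It remains to show that $\|E_0\|<6\eta/\sigma$.

Let $U$ have columns $u_k$. Let $S$ be the shift $Se_k=e_{k+1}$, $Se_{n-1}=0$, and let $D=\operatorname{diag}(1,\sigma^{-1},\dots,\sigma^{-1})$. Then

$$E_0=qw^T+\sum_{i\ge1}\rho^iUS^iD .$$

Write $U=U_1-\tau qf^T$ and $U_1=D^{-1}-\tau U_2$. The only nonzero columns of $U_2$ are $a_1,\dots,a_{l-1}$. By (4.1), their Gram matrix has row sums at most $(1+\sigma)/(1-\sigma)$. Hence $\|U_1\|\le1+(1+\sigma)\le3$, and

$$E_0=\sum_{i\ge1}\rho^iU_1S^iD+qb^T,$$

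where the sum has norm at most $3\eta/\sigma$. The coordinates of $b$ are

$$b_k=w_k-\tau D_{kk}\sum_{i\ge1,\ l\le k+i\le n-1}\rho^i .$$

For $k\ge l$ the two terms nearly cancel, leaving $b_k=(\tau\eta/\sigma)\rho^{n-1-k}$. For $k<l$ we have $|b_k-w_k|\le(\eta/\sigma)\rho^{l-1-k}$, and these $w_k$ form the vector $\eta q$. Thus

$$\|b\|\le\eta+(\eta/\sigma)\sqrt{2/(1-\rho^2)}<3\eta/\sigma. \qquad ∎$$

In that example the initial error is spread over many directions. To obtain a small Frobenius norm we use many cycles instead. Each cycle amplifies a small nonlinearity until it reproduces the rank-one error left by the preceding cycle, and then multiplies that error by almost $1/\sigma$.

**Proposition 4.2.** *Let $\sigma<\beta<1$. For all large $n$ there are a $C^\infty$ map $F\in\mathcal F_n$ and initial data for which the method breaks down, with $\|x^0\|\le5/n$ and*

$$\|B_0-I\|_F\le(\sigma/\beta)^{(1-o(1))\ln n/\ln\ln n}.$$

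*The map $F$ is the identity plus finitely many bumps satisfying (2.7), with disjoint supports and centres of norm at most $5/n$.*

*Proof.* All implied constants depend only on $\sigma$ and $\beta$. Put $\theta=1/n$ and $\rho=1/n^2$. There will be $H$ cycles, where $1\le H\le\ln n/\ln\ln n$ is chosen below. Let

$$L_j=\frac3\beta\Big(\frac\sigma\beta\Big)^{H-1-j}\quad(0\le j<H),\qquad L_H=3 .$$

Thus $L_0=n^{-o(1)}$, and

$$\sigma L_j=\beta L_{j-1}\quad(1\le j<H),\qquad L_H=\beta L_{H-1}. \tag{4.2}$$

*Lengths of the steps and cycles.* Cycle $j$ $(1\le j\le H)$ will have first index $p_j$ and length $m_j$, with $p_1=0$ and $p_{j+1}=p_j+m_j$. Call $k$ *exceptional* if it is the last index of a cycle $j<H$. Put $\lambda_0=1/n$ and

$$\lambda_{k+1}=
\begin{cases}
-\sigma\tau L_j\lambda_k&\text{if $k$ is exceptional, in cycle $j$,}\\
\rho\lambda_k&\text{otherwise.}
\end{cases}$$

Let $m_j$ be the least integer $m_j\ge3$ such that

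$$\omega_j:=L_j\sigma^{m_j-2}\le|\lambda_{p_j+1}|/(4C_0). \tag{4.3}$$

The right side depends only on the earlier cycles.

For large $n$, all the ratios $|\lambda_{k+1}/\lambda_k|$ lie between $\rho$ and 3. So $|\lambda_{p_j+1}|\ge n^{-2p_j-3}$, and (4.3) gives

$$p_{j+1}+1\le(C_1\ln n)(p_j+1)$$

with a constant $C_1\ge1$ independent of $H$. We choose

$$H=\Big\lfloor\frac{\ln(n-1)}{\ln(C_1\ln n)}\Big\rfloor=(1-o(1))\frac{\ln n}{\ln\ln n}.$$

Then $2+m_1+\dots+m_H\le n$. Hence $R^n$ contains mutually orthogonal subspaces $W_0,\dots,W_H$ with $\dim W_0=2$ and $\dim W_j=m_j$ for $j\geq 1$.

*Directions of the steps.* Let $V_0=W_0$, with orthonormal basis $q_0,\hat w_0$. Suppose that $V_{j-1}\subset W_0+\dots+W_{j-1}$ and orthonormal vectors $q_{j-1},\hat w_{j-1}\in V_{j-1}$ are given. Choose orthonormal $f,f'\in W_j$ and put

$$q_j=\sqrt{1-\theta^2}\,q_{j-1}+\theta f,\qquad h_j=\beta\hat w_{j-1}+\sqrt{1-\beta^2}\,f',$$

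$$V_j=[q_j,h_j]\oplus\big(W_j\cap[f,f']^\perp\big).$$

Write $m=m_j$. Choose an orthonormal basis $e_0,\dots,e_{m-1}$ of $V_j$ with $e_0=q_j$, such that the chain starting with $a_2=e_1$ satisfies

$$a_{m-1}=h_j\quad\text{if }j<H,\qquad a_m=h_j\quad\text{if }j=H.$$

This is possible because the condition only asks that a given unit combination of $e_1,\dots,e_{m-1}$ equal the unit vector $h_j\perp q_j$. Put $\hat w_j=a_m$ and

$$u_0=e_0,\qquad u_1=e_1,\qquad u_i=\sigma e_i-\tau a_i\quad(2\le i<m),\qquad s_{p_j+i}=\lambda_{p_j+i}u_i .$$

These steps pass the test and span $V_j$. The distance from $q_{j+1}$ to $V_j$ is $\theta<\sigma$. So the test produces exactly the intended cycles.

*The map.* If $k$ is not exceptional, then $x^k=-s_k+O(\rho|\lambda_k|)$. If $k$ is exceptional, then $x^k=-s_k-s_{k+1}+O(\rho|\lambda_k|)$, and $s_k\perp s_{k+1}$. In both cases

$$|\lambda_k|/2<t_k<5|\lambda_k| .$$

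Let $g$ be the sum over $j$ of the bumps with centre $x^{p_j+1}$, value $-\omega_j\lambda_{p_j+1}q_j$ and derivative 0. By (4.3), each bump satisfies (2.7).

The indices $p_j$ and $p_j+1$ are not exceptional, and no two exceptional indices are consecutive. So every other $|\lambda_k|$ differs from $|\lambda_{p_j+1}|$ by a factor of at least $1/(3\rho)$. The supports are therefore disjoint, and each contains no point $x^k$ except its centre.

By (4.1), $\hat w_j^Tu_1=\sigma^{m-2}$ and $\hat w_j^Tu_i=0$ for $i\ne1$. Hence the last matrix $N_k$ of cycle $j$ is $q_jw_j^T$, where

$$w_j=L_j\hat w_j-\rho\omega_jq_j .$$

Put also $w_0=L_0\hat w_0$. The vectors $q_H$ and $w_H$ satisfy the hypotheses of Lemma 2.4.

*The initial matrix.* For $1\le j\le H$, define a linear map $T_j$ on $V_j$ by

$$T_jz_k=(q_jw_j^T-q_{j-1}w_{j-1}^T)z_k-F(x^{k+1})\qquad(k\text{ in cycle }j).$$

The orthogonal projector $\Pi_j$ on $W_j$ maps $V_j$ bijectively onto $W_j$. Define $E_0$ on $W_j$ by $E_0\Pi_jv=T_jv$ for $v\in V_j$. Let $E_0=q_0w_0^T$ on $W_0$, and $E_0=0$ on $(W_0+\dots+W_H)^\perp$.

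The steps preceding cycle $j$ are orthogonal to $W_j$, so $E_{p_j}=E_0$ on $W_j$. On $V_{j-1}$ we have $E_{p_j}=q_{j-1}w_{j-1}^T$, by Lemma 2.1 a) if $j\ge2$ and by definition if $j=1$. Since $V_j\subset V_{j-1}\oplus W_j$, every $k$ in cycle $j$ satisfies

$$E_{p_j}z_k=q_{j-1}w_{j-1}^Tz_k+T_jz_k=q_jw_j^Tz_k-F(x^{k+1}).$$

This is the condition of Lemma 2.1 b). By Lemma 2.4, the method breaks down.

*The size of $E_0$.* The projection of $w_{j-1}$ on $V_j$ is $\beta L_{j-1}h_j+O(\rho)q_j$. By (4.2),

$$w_j=\beta L_{j-1}h_j+O(\rho)q_j+\tau L_je_{m-1},$$

where the last term is absent for $j=H$.

If $k=p_j+i$ is not exceptional, then $\|F(x^{k+1})\|=O(\rho\|z_k\|)$. Hence

$$T_je_i=\beta L_{j-1}(h_j^Te_i)(q_j-q_{j-1})+O(\rho).$$

If $k$ is exceptional, then $z_k=\sigma\lambda_ke_{m-1}$ and $F(x^{k+1})=\sigma\tau L_j\lambda_kq_{j+1}+O(\rho|\lambda_k|)$. Hence

$$T_je_{m-1}=\tau L_j(q_j-q_{j+1})+O(\rho).$$

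Consecutive vectors $q_j$ differ by $O(\theta)$, and $h_j\perp q_j$. Consequently

$$\|T_jq_j\|=O(\rho),\qquad \|T_j\|_F=O(\theta+\rho\sqrt n)=O(\theta).$$

The projector $\Pi_j$ sends $q_j$ to $\theta f$ and $h_j$ to $\sqrt{1-\beta^2}f'$, and it fixes $W_j\cap[f,f']^\perp$. Therefore

$$\|E_0\Pi_j\|_F\le\frac{\|T_jq_j\|}{\theta}+\frac{\|T_j\|_F}{\sqrt{1-\beta^2}}=O(1/n).$$

Thus $\|E_0\|_F\le L_0+O(\sqrt H/n)<2L_0$ for large $n$, which is the stated bound. ∎

**Theorem 4.1.** *Let $0<\sigma<1$. There are constants $c,C>0$, depending only on $\sigma$, for which the following holds.*

*a) Let $0<\varepsilon\le\delta<1$, and let $\nu$ be given by (2.5). The pair $(\varepsilon,\delta)$ is admissible if $\delta\sqrt\nu\le c$, and is not admissible if $\delta\sqrt\nu\ge C$. In particular, for every $n$,*

$$c/\sqrt n\le r_n\le C/\sqrt n .$$

*b) With $B_0=J(x^0)$, the method converges for every $F\in\mathcal F_n$ if $\|x^0\|\le c/\sqrt n$. If $C/\sqrt n\le\varepsilon<1$, it breaks down for some $F\in\mathcal F_n$ and some $x^0$ with $\|x^0\|\le\varepsilon$.*

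*c) As $n\to\infty$,*

$$\ln\frac1\sigma\le\liminf\frac{\ln\ln n}{\ln n}\ln\frac1{r_n^F}\le\limsup\frac{\ln\ln n}{\ln n}\ln\frac1{r_n^F}\le\ln\frac4{\sigma^3}.$$

*d) There is a single map $F:\ell^2\to\ell^2$ satisfying (2.1) with the following property. For every $r>0$, the method breaks down for some data with $\|x^0\|\le r$ and with $B_0-I$ of finite rank and Hilbert-Schmidt norm at most $r$.*

*Proof.* Take $c$ from Theorem 3.1 a). That theorem gives the convergence statements in a) and b), since $\|J(x^0)-I\|\le\|x^0\|$. Choose an integer $l_1\ge1$ with $\sigma^{l_1-1}\le1/(9C_0)$, and put

$$C=\max\{\sqrt{2l_1},\,153C_0/\tau\}.$$

a) Suppose that $\delta\sqrt\nu\ge C$. Then $\nu>2l_1$, so $\nu=n-l_0$. Put $l=l_0+l_1$ and $\eta=\sigma\delta/6$. Then $n-l\ge\nu/2$ and $\delta\sigma^{l_0+1}<\varepsilon$, so both hypotheses of Proposition 4.1 hold. The bounds for $r_n$ are the case $\varepsilon=\delta$.

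b) Apply Proposition 4.1 with $l=1$ and $\eta=\sigma\varepsilon/(36C_0)$.

c) The last inequality follows from Theorem 3.1 b) with $K=\lceil\ln n/(\ln\ln n)^2\rceil$. The first follows from Proposition 4.2 by letting $\beta\to1$.

d) Place the examples of Proposition 4.2, for a sequence of dimensions tending to infinity, in mutually orthogonal subspaces of $\ell^2$. Extend their bumps to $\ell^2$ by the same formula, and let $g$ be the sum of all of them.

Bumps with orthogonal centres have disjoint supports. The support of a bump does not meet the subspace of any other example. The supports accumulate only at 0. Hence $g$ is smooth away from 0, with $\|g''\|\le1$, $\|g'(x)\|\le\|x\|$ and $\|g(x)\|\le\|x\|^2/2$. It follows that $F(x)=x+g(x)$ satisfies (2.1).

Extend each $E_0$ by zero. The iteration then stays in the subspace of its example, and it breaks down there. ∎

## 5. Final remarks

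The final section of [7] argues that the matrices of the method remain good approximations when $B_0$ is a discretized Jacobian and $x^0$ is near the solution. Our results show that, in the worst case, nearness must be measured on the scale $n^{-1/2}$. Beyond a constant multiple of that distance, one complete cycle can turn the exact Jacobian into a matrix with error at least 3. The effect is due to nonlinearity: for a linear system $N_k=0$, and $\|E_k\|$ never exceeds $\|E_0\|$.

The examples pass the test with equality, but this is inessential. Building them with a slightly larger number in place of $\sigma$ makes all the tests strict.

The dependence on $n$ is easy to remove. Add the rule that a cycle beginning at $p$ has at most $p+1$ steps. Lemma 2.1 and (3.3) remain valid. With $\rho=\sigma/16$, such a cycle has $\|N_k\|_F\le2\sigma^{-1}16^{-p}t_0$, so that $\|E_k\|\le\|E_0\|+3t_0/\sigma$. By Lemma 2.2 and induction, the radius is then at least $\sigma^2/128$ in every dimension, and also in Hilbert space. In $R^n$ the rule has no effect once $p\ge n-1$, so the order bound of [7] still applies under its hypotheses.

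We have determined the dependence on $n$, but not the best constants. The value of $c(\sigma)$ supplied by Theorem 3.1 is extremely small for small $\sigma$. We do not know whether $\sqrt n\,r_n$, or the quantity in Theorem 4.1 c), has a limit.

## References

[1] C.G. BROYDEN (1965), A class of methods for solving nonlinear simultaneous equations, Mathematics of Computation, 19, 577-593.

[2] C.G. BROYDEN, J.E. DENNIS and J.J. MORÉ (1973), On the local and superlinear convergence of quasi-Newton methods, J. Inst. Math. Appl., 12, 223-245.

[3] M. CHUPIN, M.-S. DUPUY, G. LEGENDRE and É. SÉRÉ (2021), Convergence analysis of adaptive DIIS algorithms with application to electronic ground state calculations, ESAIM Math. Model. Numer. Anal., 55, 2785-2825.

[4] D.M. GAY and R.B. SCHNABEL (1977), Solving systems of nonlinear equations by Broyden's method with projected updates, Working Paper No 169, National Bureau of Economic Research; also in Nonlinear Programming 3, Academic Press, 1978, 245-281.

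[5] W. KAHAN (1966), Numerical linear algebra, Canadian Math. Bull., 9, 757-801.

[6] B. LIU, C. LI and Z. WEN (2026), The minimum Q-order of BFGS with exact line search is one, arXiv:2609.00596.

[7] J.M. MARTÍNEZ (1978), On the order of convergence of Broyden-Gay-Schnabel's method, Comment. Math. Univ. Carolinae, 19, 107-118.

[8] T. ROHWEDDER and R. SCHNEIDER (2011), An analysis for the DIIS acceleration method used in quantum chemistry calculations, J. Math. Chem., 49, 1889-1914.

[9] E.W. SACHS (1986), Broyden's method in Hilbert space, Mathematical Programming, 35, 71-82.

[10] H.F. WALKER and P. NI (2011), Anderson acceleration for fixed-point iterations, SIAM J. Numer. Anal., 49, 1715-1735.

[11] J. ZHANG, B. O'DONOGHUE and S. BOYD (2020), Globally convergent type-I Anderson acceleration for nonsmooth fixed-point iterations, SIAM J. Optim., 30, 3170-3197; arXiv:1808.03971.
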